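# Honest and Adaptive Inference on Treatment Effect under Additive Hazards Models with Many Rare, Correlated Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

With more confounders than subjects, confidence intervals for a treatment effect usually owe their coverage to a sparsity assumption that cannot be checked. We show that this can be avoided under the additive hazards model. We construct an interval for a constant hazard difference whose coverage needs only independent censoring, sufficiently many events, and a model that assigns a nonnegative hazard to every covariate pattern in $[0,1]^p$. The dimension is arbitrary, the coefficients may be dense and of either sign, and no model for treatment or censoring has to be correct. Now suppose the coefficients happen to be time-constant and sparse, and the covariates are rare, though not extremely rare, and share a common factor. Under regularity conditions, the same interval then agrees to first order with the Wald interval of a consistently estimated orthogonal score, such as that of Hou, Bradic and Xu. Lower bounds in a two-class design show that the length adapts to sparsity at the optimal rate, and that both rarity and the common factor are needed.

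## 1 Introduction

Observational studies of survival increasingly adjust for thousands of insurance claims codes. Hou, Bradic and Xu (2023) obtained root-$n$ confidence intervals for the hazard difference in this setting, by combining an orthogonal score with regularized estimates of the outcome and treatment models. With the Lasso, their sufficient conditions include $s_\beta s_\gamma=o(n/\log^2p)$, where $s_\beta$ and $s_\gamma$ are the sparsities of the two models. The data offer little assurance on this point. In their SEER-Medicare analysis the fitted models have 378 and 309 covariates, and the product of these numbers already exceeds the sample size.

One would like an interval that is *honest*, in that it covers whether or not the model is sparse. It should also be *adaptive*, in that it is as short as the usual Wald interval when the model is sparse. In the linear model with unknown design covariance the two goals are incompatible (Cai and Guo, 2017).

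Here we show that they are compatible under the additive hazards model, for covariates that resemble claims codes. There are three results.

1. Suppose the model gives a nonnegative hazard on the whole covariate cube. Then our interval has a finite-sample coverage error that depends only on a weighted expected number of events (Theorem 1).
2. Suppose also that the covariates are rare and positively associated with a common factor, and that the regularity conditions of Assumption 2 hold. When the prevalences are of a common order $\pi$ and the associations are comparable, the length at unknown sparsity $s$ is $O_p\{n^{-1/2}+(\pi\log(np)/n)^{1/2}+s\log(np)/n\}$. If the last two terms are negligible and we start from a consistently estimated orthogonal score, the endpoints are the Wald endpoints up to $o_p(n^{-1/2})$ (Theorem 2).
3. In a two-class design with $p\ge n^2$ and $\log p=o(\pi\sqrt n)$, no honest interval avoids any of these three terms, over a stated range of $s$. The strength we require of the common factor is also of the necessary order (Theorem 3).

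The construction rests on an asymmetry of the hazard scale. Harmful codes can add any amount of hazard, whereas protective codes together can remove no more than the baseline. We therefore weight the sample so that every code is slightly *more* frequent among the treated. The remaining confounding then has a known sign, which gives a valid upper confidence limit. Reversing the imbalance gives a lower limit. A common factor, such as overall use of health care, lets a small change of weights move all $p$ imbalances in one direction at once.

### 1.1 Related work

The additive hazards model used here is that of Lin and Ying (1994). Orthogonal scores for the hazard difference are due to Dukes et al. (2019) in low dimensions and Hou et al. (2023) in high dimensions. Fan et al. (2026) treat the high-dimensional Cox model under rate conditions on the nuisance estimates.

In linear regression, Zhu and Bradic (2018) allow dense outcome coefficients by placing structure on the design instead. Armstrong, Kolesár and Kwon (2020) replace sparsity with a bound on a norm of the coefficients. They show that this bound cannot be chosen from the data to any substantial advantage. Their argument uses the symmetry of the parameter space, which our model lacks.

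That asymmetric constraints can permit adaptation is known from Cai and Low (2004). The closest work to ours is Ketz and McCloskey (2021). They use known signs of control coefficients to sign the omitted variable bias, and they intersect one-sided intervals. We borrow this idea. Their theory is finite-dimensional and takes the signs as given, whereas we let $p\gg n$ and know none of the signs. Fry (2026) combines inequality constraints with many controls, but restricts the sparsity of the controls.

Our common factor condition is related to the conditions of Meinshausen (2013) and Slawski and Hein (2013) for nonnegative least squares. Choosing weights by a quadratic program with approximate balance constraints follows Javanmard and Montanari (2014), Zubizarreta (2015) and Athey, Imbens and Wager (2018). Their constraints are two-sided, which leaves a bias of unknown sign. Our lower bounds use the sparse mixture method, as in Cai and Guo (2017).

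### 1.2 Notation

We observe $n\ge8$ independent copies of $(X,\delta,D,Z)$, with treatment $D\in\{0,1\}$ and covariates $Z\in[0,1]^p$. Here $X=\min(T,C)$ and $\delta=I(T\le C)$. Time is scaled so that follow-up ends at $1$.

Let $N_i(t)=\delta_iI(X_i\le t)$ and $Y_i(t)=I(X_i\ge t)$. The filtration $\mathcal F_t$ contains all $(D_i,Z_i)$ and the follow-up through time $t$. We write $M_i$ for the martingale of $N_i$. For $f,g\in\mathbb R^n$ put
$$\langle f,g\rangle_t=n^{-1}\sum_iY_i(t)f_ig_i,\qquad \|f\|_t^2=\langle f,f\rangle_t .$$
Let $W=(D,Z^\top)^\top$, with $D$ as coordinate $0$, and let $\bar W(t)$ and $\bar Z(t)$ be averages over the risk set. The symbols $E_t$ and $\mathrm{Var}_t$ condition on $Y(t)=1$.

The prevalence of code $j$ is $\pi_j=EZ_j$. We set $\hat\sigma_j^2=n^{-1}\sum_iZ_{ij}$ and $\hat\sigma_0=1$. The analyst fixes a set $F\subsetneq\{1,\dots,p\}$, possibly empty, of covariates that are always adjusted for, such as age and the common codes. Define
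$$\pi_{\min}=\min_j\pi_j,\quad \pi_{\max}=\max_{j\notin F}\pi_j,\quad \hat\sigma_{\max}=\max_{j\notin F}\hat\sigma_j,\quad \ell=\log(np),\quad r=\sqrt{\ell/n}.$$
The positive and negative parts of a number $x$ are $x^+$ and $x^-$. The length of an interval $I$ is $|I|$. The law of the data may change with $n$.

### 1.3 Organization

Section 2 constructs the interval, gives its coverage and length, and works through an example. Section 3 gives the lower bounds. Section 4 contains concluding remarks. All proofs are in the Supplementary Materials.

## 2 Inferential methods and guarantees

### 2.1 One-sided scores

**Assumption 1.** We have $C\perp T\mid(D,Z)$, and the hazard of $T$ is
$$\lambda(t;D,Z)=\lambda_0(t)+\theta D+\beta(t)^\top Z,\tag{1}$$
with $\lambda_0$ and $\beta$ integrable on $[0,1]$. The control hazard $\lambda_0(t)+\beta(t)^\top z$ is nonnegative for every $z\in[0,1]^p$. Equivalently,
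$$\sum_j\beta_j^-(t)\le\lambda_0(t).\tag{2}$$

Condition (2) says that the model is a valid hazard model for every combination of codes. It does not limit the number of nonzero coefficients, or the size of the positive ones.

For a weight vector $w\in\mathbb R^n$, define the imbalances at time $t$ by $b_0(w)=\langle w,1\rangle_t$ and $b_j(w)=\langle w,Z_j\rangle_t$. Fix $t_0=1/\log n$. For bounded predictable weights define the score and its martingale part,
$$U(w;\theta')=\sum_i\int_{t_0}^1w_i(t)\{dN_i(t)-\theta'D_iY_i(t)\,dt\},\qquad M(w)=\sum_i\int_{t_0}^1w_i\,dM_i .$$

**Lemma 1.** *Under Assumption 1,*
$$U(w;\theta)=M(w)+nB(w),\qquad B(w)=\int_{t_0}^1\Big\{\lambda_0b_0(w)+\sum_j\beta_jb_j(w)\Big\}dt .$$
*Moreover $B(w)\ge0$ whenever*
$$0\le b_j(w)\le b_0(w)\quad\text{for all }j\ge1\text{ and all }t.\tag{3}$$

Exact balance imposes $p+1$ equations on $n$ weights, and in general it has no useful solution when $p>n$. The inequalities (3) can have useful solutions however large $p$ is relative to $n$.

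To keep $B(w)$ small, we cap the imbalances and balance a set $S\supseteq F$ exactly. For $\kappa>0$ let
$$\mathcal W_t(S)=\big\{w:\ 0\le b_j(w)\le\min\{b_0(w),\kappa r\hat\sigma_j\}\ \text{for }j\ge1,\ \ b_0(w)\le\kappa r\hat\sigma_{\max},\ \ b_j(w)=0\ \text{for }j\in S\big\}.$$

### 2.2 From one-sided scores to honest coverage

The procedure starts from *initial weights* $w_i^\circ(t)$, $t_0<t\le1$. They must be $\mathcal F_{t_0}$-measurable and bounded by one in absolute value, and are otherwise arbitrary. Two examples are $w_i^\circ=D_i$ and the estimated weights of an orthogonal score.

The set $S$ is chosen from earlier follow-up by the additive hazards Lasso (Leng and Ma, 2007; Gaïffas and Guilloux, 2012). For $\zeta\in\mathbb R^{p+1}$ let $Q_t(\zeta)=t^{-1}\int_0^t\|\zeta^\top\{W-\bar W(u)\}\|_u^2\,du$. The Lasso at time $t$ minimizes
$$\frac12Q_t(\zeta)-\frac1{nt}\sum_i\int_0^t\zeta^\top\{W_i-\bar W(u)\}\,dN_i(u)+\frac{Ar}{\sqrt t}\sum_{j=0}^p\hat\sigma_j|\zeta_j|.\tag{4}$$
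Only the past is used, so no sample splitting is needed.

**Algorithm 1.** Fix $\alpha\in(0,1/2)$ and $A,\kappa>0$. Fix $L$ with $e^{-L}<\alpha/2$ and $2L^2\le\sqrt n$.

1. For each $t_k=2^kt_0<1$, compute a minimizer $\hat\zeta^{(k)}$ of (4) at $t=t_k$. On $(t_k,t_{k+1}]$ set
$$S(t)=F\cup\{j\ge1:\hat\sigma_j\hat\zeta_j^{(k)}>r/\sqrt{t_k}\}.$$
2. For each $t\in(t_0,1]$ and each sign, let $u^\pm(t)$ minimize $\|u\|_t$ over vectors supported on the risk set, subject to
$$\pm w^\circ(t)+u\in\mathcal W_t\{S(t)\},\qquad \max_i|u_i|\le\sqrt n/(2L^2).$$
Put $w^\pm=\pm w^\circ+u^\pm$.
3. Let $z_L$ be the upper $(\alpha/2-e^{-L})$ standard normal quantile, and let
$$V^\circ=\sum_i\int_{t_0}^1(w_i^\circ)^2dN_i,\qquad G^\pm=\frac{L^2}{\sqrt n}\sum_i\int_{t_0}^1(u_i^\pm)^2dN_i+\frac{\sqrt n}{L}.$$
Report the interval
$$\hat I=\{\theta':\ U(w^\pm;\theta')\ge-z_L\sqrt{V^\circ}-G^\pm\ \text{ for both signs}\}.\tag{5}$$

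Step 2 is a quadratic program. It is always feasible, because $u=\mp w^\circ$ on the risk set satisfies the constraints. In particular $\|u^\pm\|_t\le1$. The solution is unique, and the weights $w^\pm$ are predictable.

**Theorem 1.** *Let $\mathcal E=E(V^\circ\mid\mathcal F_{t_0})$. Under Assumption 1, for every $n$, $p$, $A$, $\kappa$, $L$ and $w^\circ$ as above,*
$$P(\theta\notin\hat I\mid\mathcal F_{t_0})\le\alpha+K_0\,\mathcal E^{-1/3},$$
*where $K_0$ is an absolute constant.*

For $w^\circ=D$, the quantity $\mathcal E$ is the expected number of events among the treated after $t_0$. The theorem needs no sparsity, no eigenvalue condition, no overlap and no upper bound on the hazards. A poor Lasso fit or a wrong propensity model can lengthen the interval, but the bound still holds.

### 2.3 Adaptation to sparsity

Call a function $w^*(t,D,Z)$ *balancing* if $|w^*|\le1$ and
$$E\{Y(t)\,w^*(t,D,Z)\,(1,Z^\top)\}=0\quad\text{for all }t.$$
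This says that the score $\int w^*dM$ is orthogonal to $\lambda_0$ and $\beta$. Put
$$J=\int_0^1E\{Y(t)w^*D\}\,dt,\qquad V=E\int_0^1(w^*)^2dN .$$
When the nuisance parameters are estimated well enough, the Wald interval based on this score has the first-order endpoints
$$\theta+\frac1{nJ}\sum_i\int_0^1w^*(t,D_i,Z_i)\,dM_i(t)\ \pm\ z_{\alpha/2}\frac{\sqrt V}{J\sqrt n}.\tag{6}$$

For time-constant $\beta$ we measure sparsity in the capped form of Zhang and Zhang (2014):
$$s=1+|F|+\sum_{j\notin F}\min\{1,\sqrt{\pi_j}\,|\beta_j|/r\}\ \le\ 1+|F|+\|\beta\|_0 .$$

**Assumption 2.** There are constants $c,H>0$ and sequences $\nu>0$, $R\ge1$ such that the following hold.

(i) *Bounded hazards.* The vector $\beta$ is constant in time and $\sup_t\lambda_0(t)\le H$. With probability tending to one, $\max_i\sup_t\lambda(t;D_i,Z_i)\le H$.

(ii) *Nondegenerate risk sets.* We have $P\{Y(1)=1\}\ge c$, and $\mathrm{Var}_t(\Delta^\top W)\ge c(\Delta_0^2+\sum_{j\ge1}\pi_j\Delta_j^2)$ for all $t$ and $\Delta$.

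(iii) *Identification.* There is a balancing $w^*$ with $J\ge c$.

(iv) *Common factor.* There is a measurable function $h_t$ of time and of a subject's baseline variables, which may be latent, with $|h_t|\le1$ and $E_th_t=0$. For all $t$ it satisfies
$$E_t(h_tZ_j)\ge\nu\sqrt{\pi_j}\ \ \text{for }j\notin F,\qquad |E_t(h_tZ_j)|\le R\nu\sqrt{\pi_j}\ \ \text{for all }j .$$

(v) *Rates.* We have $r/\nu\to0$, $R^2\pi_{\max}\to0$ and $R^2s\,\ell\log^3n/(n\pi_{\min})\to0$.

Part (iii) follows from overlap in the risk sets, with $w^*=D-P\{D=1\mid Z,Y(t)=1\}$. The procedure does not need to know $h_t$, $\nu$ or $s$. Let $\Gamma=\nu^{-1}+R\sqrt s$, and note that (v) implies $\Gamma r\to0$.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Choose $A$, and then $\kappa/R$, as sufficiently large constants.*

*(a) If $w^\circ=D$ and $L$ is fixed, then*
$$|\hat I|=O_p\Big(\frac1{\sqrt n}+R\sqrt{\frac{\pi_{\max}\ell}{n}}+R\,\frac{s\ell}{n}\Big).\tag{7}$$

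*(b) Suppose that $\int_{t_0}^1\|w^\circ-w^*\|_t^2\,dt=O_p(e_n^2)$ with $e_n\to0$, that $V\ge c$, and that*
$$R^2\pi_{\max}\ell\to0,\qquad Rs\ell/\sqrt n\to0 .\tag{8}$$
*Let $L\to\infty$ slowly enough that $L^2(e_n+\Gamma r)\to0$. Then the endpoints of $\hat I$ equal those in (6) up to $o_p(n^{-1/2})$.*

Part (a) uses no model for treatment or censoring. Part (b) shows that honesty has no first-order cost, and it asks only for consistency of the initial weights.

We now specialize to the score of Hou et al. (2023). Let $m(Z)=P(D=1\mid Z)$. Let $\tilde\theta$ be $\hat\zeta_0^{(0)}$ truncated to $[-H,H]$, and let $\hat m$ take values in $[c,1-c]$ and be computed from the baseline data.

**Corollary 1.** *Let Assumptions 1 and 2 and condition (8) hold, with $A$ and $\kappa$ as in Theorem 2. Suppose that $C\perp(T,D)\mid Z$, $|\theta|\le H$, $c\le m(Z)\le1-c$ and $P(\delta=1)\ge c$. Suppose also that $n^{-1}\sum_i\{\hat m(Z_i)-m(Z_i)\}^2=o_p(1)$. Take*
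$$w_i^\circ(t)=e^{\tilde\theta D_it-H}\{D_i-\hat m(Z_i)\},$$
*and let $L\to\infty$ sufficiently slowly. Then the endpoints of $\hat I$ equal (6) up to $o_p(n^{-1/2})$, with $w^*=e^{\theta Dt-H}\{D-m(Z)\}$.*

These are the first-order endpoints of the intervals in Theorems 1–3 of Hou et al. (2023). By Theorem 1, $\hat I$ keeps its coverage when the sparsity, the propensity model and the condition $C\perp(T,D)\mid Z$ all fail.

### 2.4 An illustrative example: heavy and light users of care

Suppose a latent binary variable $\xi$ separates heavy from light users of health care. Let the codes be binary and independent given $\xi$, with $y_j(\xi)=P(Z_j=1\mid\xi)\le1/2$ and
$$v\pi_j\le y_j(1)-y_j(0)\le Hv\pi_j\tag{9}$$
for some $v>0$. Thus $v$ is the relative excess of each code among heavy users.

**Lemma 2.** *In this design let $F=\emptyset$, $c\le P(\xi=1)\le1-c$ and $(D,T,C)\perp\xi\mid Z$. Let Assumption 1 hold with time-constant $\beta$. Suppose that $c\le m(Z)\le1-c$ and $P(C\ge1\mid D,Z)\ge c$. Suppose that $|\theta|$, $\sup_t\lambda_0(t)$, $\max_j|\beta_j|$ and $\sum_j\pi_j|\beta_j|$ are at most $H$. Then Assumption 2(ii)–(iv) holds, possibly with a smaller $c$, and with $\nu\asymp v\sqrt{\pi_{\min}}$ and $R\asymp\sqrt{\pi_{\max}/\pi_{\min}}$.*

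The treatment and censoring mechanisms are otherwise unrestricted. For example, let $p$ be any power of $n$, let $v$ be fixed, and let all $\pi_j$ be of order $n^{-a}$ with $0<a<1/2$. Then Assumption 2(v) and (8) hold whenever $s=o(\sqrt n/\log n)$.

## 3 Limits of honest inference in high dimensions

Let $\mathcal P_n$ be the set of laws that satisfy Assumption 1 with time-constant $\beta$ and have $P(D=1,\delta=1,X>1/2)\ge10^{-3}$. The last requirement only ensures that there are events. Call a sequence of intervals $I_n$ *honest* if
$$\liminf_n\ \inf_{P\in\mathcal P_n}P(\theta\in I_n)\ge1-\alpha .$$
The intervals of Theorem 2(a) and Corollary 1 are honest by Theorem 1. Indeed, for both of them $\mathcal E$ exceeds a constant times a sum of $n$ independent $[0,1]$ variables with mean at least $10^{-3}$.

We evaluate length in a special case of Section 2.4, which we call the *randomized design*. In it, $\xi$ and $D$ are independent fair coins, $\theta=0$ and $C\equiv1$. Given $(\xi,D)$, the codes are independent, each with probability $\pi\{1+v(2\xi-1)\}$. Put
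$$\rho=\sqrt{\log p/(n\pi)} .$$

**Theorem 3.** *Let $p\ge n^2$, $\pi\le1/4$, $0\le v\le1/2$ and $\log p=o(\pi\sqrt n)$. There is $c_\alpha>0$ such that every honest $I_n$ satisfies the following.*

*(a) In the randomized design with $\beta=0$ and $\lambda_0\equiv4$,*
$$\liminf_nP\Big[|I_n|\ge c_\alpha\Big\{\frac1{\sqrt n}+\sqrt{\frac{\pi\log p}{n}}+\rho\min\Big(1,\frac1{v\sqrt n}\Big)\Big\}\Big]\ge\frac12-\alpha .$$

*(b) Let $1\le k\le\rho n/\log p$. There are laws in the randomized design with $\|\beta\|_0=k$ under which*
$$\liminf_nP\big(|I_n|\ge c_\alpha k\log p/n\big)\ge\tfrac12-\alpha .$$
*These laws satisfy Assumption 2(i) and, if $v>0$, the hypotheses of Lemma 2.*

In this design $R\asymp1$, $\ell\asymp\log p$ and $r/\nu\asymp\rho/v$. Three conclusions follow.

First, the rate (7) is optimal wherever both Assumption 2 and the conditions of Theorem 3 hold.

Second, the common factor has a threshold at $v\asymp\rho$. Take $\beta=0$ and $\pi\log p\to0$. If $v/\rho\to\infty$, an honest interval attains the Wald endpoints. If $v/\rho\to0$, no honest interval has length $O_p(n^{-1/2})$. Independent codes, usually the easiest case for the Lasso, fall on the impossible side. Root-$n$ length is also impossible when $\pi\log p\to\infty$.

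Third, part (b) holds at laws with a constant propensity score. So an interval that is honest over $\mathcal P_n$ cannot use a sparse treatment model to keep root-$n$ length throughout $s_\beta\gg\sqrt n/\log p$, as rate double robustness does.

## 4 Concluding Remarks

Under Assumption 1, sparsity governs only the length of our interval. For rare codes with a common factor, and under the conditions of Theorem 2(b), protection against dense confounding costs nothing to first order.

Condition (2) is a real restriction, since it concerns code patterns that may never be observed. It can be weakened to $\lambda_0\ge0$ and $\sum_j\beta_j^-\le\Lambda\lambda_0$ for a known $\Lambda\ge1$. One replaces $b_j\le b_0$ by $\Lambda b_j\le b_0$ and multiplies the cap on $b_0$ by $\Lambda$. Theorems 1 and 2 then hold by the same proofs, with $\Lambda^2\pi_{\max}$ in place of $\pi_{\max}$.

The interval is not doubly robust, because its coverage relies on model (1). The length theory is asymptotic and does not cover codes with only a handful of carriers. We have not optimized the constants or studied numerical performance.

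# Supplementary Materials

Appendix A proves the results in the order in which they were stated. Appendix B states and proves the auxiliary lemmas. The letter $K$ denotes a constant that does not depend on $n$ and may change from line to line. For a coefficient vector $\Delta$ we write $|\Delta|_1=\sum_j\hat\sigma_j|\Delta_j|$ and $|\Delta|_2^2=\sum_j\hat\sigma_j^2\Delta_j^2$.

## A Proof of the main results

### A1 Proof of Lemma 1

By (1), $dN_i-\theta D_iY_i\,dt=dM_i+Y_i(\lambda_0+\beta^\top Z_i)\,dt$. Multiplying by $w_i$, summing and integrating gives the identity. Under (2) and (3),
$$\sum_j\beta_jb_j\ge-b_0\sum_j\beta_j^-\ge-\lambda_0b_0 .\qquad\square$$

### A2 Proof of Theorem 1

All probabilities in this proof are conditional on $\mathcal F_{t_0}$.

**Step 1: reduction.** The weights $w^\pm$ satisfy (3), so Lemma 1 gives $U(w^\pm;\theta)\ge\pm M(w^\circ)+M(u^\pm)$. Hence $\theta\notin\hat I$ implies at least one of
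$$|M(w^\circ)|>z_L\sqrt{V^\circ},\qquad M(u^+)<-G^+,\qquad M(u^-)<-G^- .$$

**Step 2: the corrections.** Let $u=u^\pm$ and $\eta=L^2/\sqrt n$, so that $|\eta u_i|\le1/2$. Almost surely no two of the $N_i$ jump together. The stochastic exponential of $-\eta\sum_i\int u_i\,dM_i$ is therefore a nonnegative local martingale. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, its value at time $1$ is at least
$$\exp\Big\{-\eta M(u)-\eta^2\sum_i\int_{t_0}^1u_i^2\,dN_i\Big\}.$$
This exceeds $e^L$ when $M(u)<-G^\pm$. By Markov's inequality, each of the last two events in Step 1 has probability at most $e^{-L}$.

**Step 3: the main term.** The variables $\psi_i=\int_{t_0}^1w_i^\circ dM_i$ are independent and centered. So are the centered versions of $\chi_i=\int_{t_0}^1(w_i^\circ)^2dN_i\in[0,1]$. We have $E\psi_i^2=E\chi_i$, and the Burkholder–Davis–Gundy inequality gives $E|\psi_i|^3\le KE\chi_i^{3/2}\le KE\chi_i$. By the Berry–Esseen theorem, the distribution function of $M(w^\circ)/\sqrt{\mathcal E}$ is uniformly within $K\mathcal E^{-1/2}$ of the standard normal distribution function $\Phi$.

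We may assume $\mathcal E\ge8$. Put $x=\mathcal E^{-1/3}\le1/2$. Since $\mathrm{Var}(V^\circ)\le\mathcal E$, Chebyshev's inequality gives $P\{V^\circ<(1-x)\mathcal E\}\le x$. Therefore
$$P\{|M(w^\circ)|>z_L\sqrt{V^\circ}\}\le2\Phi(-z_L\sqrt{1-x})+Kx\le\alpha-2e^{-L}+Kx .$$
The last step uses $\sup_{z\ge0}z\Phi'(z)<\infty$. Adding the bounds from Step 2 finishes the proof. $\square$

### A3 Proof of Theorem 2

We use the events of Lemmas A1 and A2, whose probability tends to one. In both parts of the theorem $L^2\Gamma r\to0$.

**Step 1: size of the correction.** Let $\bar w$ be $w^*$ or $Jw^*$, and note that $J\le1$. At a good time, as defined in Lemma A1, Lemma A3 gives $w\in\mathcal W_t\{S(t)\}$ with $\|w\mp\bar w\|_t\le K\Gamma r$. On the risk set, $|w_i\mp w_i^\circ|\le2+K\sqrt n\,\Gamma r$. This is at most $\sqrt n/(2L^2)$ for large $n$. So $w\mp w^\circ$ is feasible in Step 2 of Algorithm 1, and
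$$\|u^\pm\|_t\le\|w^\circ-\bar w\|_t+K\Gamma r\quad\text{at all good times}.\tag{A.1}$$
The other times have measure at most $n^{-3/2}$, and at those times $\|u^\pm\|_t\le1$.

**Step 2: bias.** By Lemma 1, the definition of $\mathcal W_t$ and Lemma A2,
$$0\le B(w^\pm)\le\kappa r\int_{t_0}^1\Big(H\hat\sigma_{\max}+\sum_{j\notin S(t)}\hat\sigma_j\beta_j^+\Big)dt\le KR\big(r\sqrt{\pi_{\max}}+sr^2\big).\tag{A.2}$$
Here we used $\int_0^1t^{-1/2}dt=2$.

**Step 3: endpoints.** Put $J^\pm=\pm\int_{t_0}^1\langle w^\pm,D\rangle_t\,dt$. Then $U(w^\pm;\theta')=U(w^\pm;\theta)\mp nJ^\pm(\theta'-\theta)$. If both $J^\pm$ are positive, the upper and lower limits in (5) are
$$\theta\pm\frac{M(w^\pm)+nB(w^\pm)+z_L\sqrt{V^\circ}+G^\pm}{nJ^\pm}.\tag{A.3}$$

**Step 4: part (a).** Here $\|u^\pm\|_t=\|{\pm w^\pm}-D\|_t$. Expand this square and apply (A.1) with $\bar w=Jw^*$. At good times we obtain
$$2\langle\pm w^\pm,D\rangle_t\ge\|D\|_t^2-\|u^\pm\|_t^2\ge\|D\|_t^2-\|D-Jw^*\|_t^2-K\Gamma r\ge2J\langle w^*,D\rangle_t-J^2-K\Gamma r .$$
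The integral $\int_0^1\langle w^*,D\rangle_t\,dt$ is an average of bounded independent variables with mean $J$. All integrands are bounded and $t_0\to0$. Hence $2J^\pm\ge J^2-o_p(1)$.

Next, $\|w^\pm\|_t\le2$, $\|u^\pm\|_t\le1$ and all hazards are at most $H$. So (C2) below gives $M(w^\pm)=O_p(\sqrt n)$ and $G^\pm=O_p(\sqrt n)$. Also $V^\circ\le n$. Substituting these bounds and (A.2) into (A.3) proves (7).

**Step 5: part (b).** By (A.1) with $\bar w=w^*$,
$$\int_{t_0}^1\|u^\pm\|_t^2\,dt=O_p\{(e_n+\Gamma r)^2\}.$$
By (C2), $G^\pm/\sqrt n=O_p\{L^2(e_n+\Gamma r)^2\}+1/L=o_p(1)$.

Extend $w^\circ$ and $w^\pm$ by zero to $[0,t_0]$. Then $\int_0^1\|{\pm w^\pm}-w^*\|_t^2\,dt$ and $\int_0^1\|w^\circ-w^*\|_t^2\,dt$ are both $o_p(1)$. By (C2), the Cauchy–Schwarz inequality and the law of large numbers,
$$\pm M(w^\pm)=\sum_i\int_0^1w_i^*\,dM_i+o_p(\sqrt n),\qquad V^\circ/n=V+o_p(1),\qquad J^\pm=J+o_p(1).$$
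Finally, $B(w^\pm)=o_p(n^{-1/2})$ by (A.2) and (8), and $z_L\to z_{\alpha/2}$. So (A.3) equals (6) up to $o_p(n^{-1/2})$. $\square$

### A4 Proof of Corollary 1

As observed by Hou et al. (2023), when $C\perp(T,D)\mid Z$ the quantity
$$E\{e^{\theta Dt}Y(t)\mid D,Z\}=P(C\ge t\mid Z)\exp\Big(-\int_0^t\lambda_0-t\beta^\top Z\Big)$$
does not depend on $D$. Hence the stated $w^*$ is balancing. We have $|w^*|\ge ce^{-2H}$, and $w^*>0$ when $D=1$. It follows that $J$ and $V$ are bounded below.

By Lemma A2 and Assumption 2(v), $|\tilde\theta-\theta|=O_p(r\sqrt{s\log n})=o_p(1)$. Together with the consistency of $\hat m$, this gives $\int\|w^\circ-w^*\|_t^2\,dt=O_p(e_n^2)$ for some $e_n\to0$. Theorem 2(b) now applies. $\square$

### A5 Proof of Lemma 2

Define
$$q_t(y,b)=\frac{ye^{-bt}}{1-y+ye^{-bt}},\qquad\text{so that}\qquad\partial_yq_t(y,b)=\frac{e^{-bt}}{(1-y+ye^{-bt})^2}.\tag{A.4}$$
Let $\tilde P_t$ be the law of $(\xi,Z)$ reweighted by $e^{-t\beta^\top Z}$. Under $\tilde P_t$ the codes are independent given $\xi$, with probabilities $q_j(\xi)=q_t\{y_j(\xi),\beta_j\}$.

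Since $|\beta_j|\le H$, the derivative in (A.4) is bounded above and below. Hence $q_j(\xi)\asymp y_j(\xi)$, $1-q_j(\xi)\asymp1$ and, by (9), $q_j(1)-q_j(0)\asymp v\pi_j$. Also $y_j(\xi)\le\pi_j/c$, so $|\log E(e^{-t\beta^\top Z}\mid\xi)|\le K\sum_j\pi_j|\beta_j|\le K$. Therefore $\tilde P_t(\xi=1)$ is bounded away from zero and one, and $P\{Y(1)=1\}$ is bounded below.

Let $\omega_t=e^{-\theta Dt}P(C\ge t\mid D,Z)$, which lies in $[ce^{-H},e^H]$. Compare the law of $(\xi,Z,D)$ given $Y(t)=1$ with the product of $\tilde P_t$ and a fair coin. Its density is proportional to $P(D\mid Z)\,\omega_t$, so it is bounded above and below. Variances under the two laws are therefore comparable. Under the product law,
$$\mathrm{Var}(\Delta^\top W)\ge\Delta_0^2/4+\sum_{j\ge1}\Delta_j^2\,\tilde E_t[q_j(\xi)\{1-q_j(\xi)\}].$$
This proves (ii). The same density bound gives overlap in the risk sets, and so proves (iii).

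For (iv), take $h_t=ce^{-H}(\xi-\tilde E_t\xi)/\omega_t$. The factor $\omega_t$ cancels in $E_t$. Thus $E_th_t=0$ and
$$E_t(h_tZ_j)\asymp\widetilde{\mathrm{Cov}}_t(\xi,Z_j)\asymp v\pi_j .$$
This gives the stated $\nu$ and $R$. $\square$

### A6 Proof of Theorem 3

**Step 1: a family of laws.** Put $\eta=c_0\rho$, where $c_0\le1/2$ is the constant of Lemma A4. The hypotheses give $\eta^2=o(n^{-1/2})$. Let $x\in\{-1,0,1\}^p$ have $k$ nonzero entries, of which $k_-$ are negative. Let $a>0$, and suppose that
$$a\le\eta,\qquad k\pi a\le1/2,\qquad k_-a\le1,\qquad k\le n^{3/4}.\tag{A.5}$$

For $\gamma\in\{0,1\}$ define $P_{x,\gamma}$ as follows. The variables $\xi$ and $D$ are independent fair coins, $C\equiv1$, and $y=\pi\{1+v(2\xi-1)\}$. Given $(\xi,D)$, the codes are independent with probabilities $y+\gamma\pi\eta x_jD$. The hazard is (1) with
$$\beta=ax,\qquad\theta=-\gamma k\pi a\eta,\qquad\lambda_0(t)=4-a\sum_jx_jq_t(\pi,ax_j).$$
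We reveal $\xi$ to the statistician, which can only increase total variation distances.

For large $n$ we have $3\le\lambda_0\le5$, condition (2) holds, and all hazards are at least $1$. The hazard given $(\xi,D)$ alone is
$$\mu_\gamma(t)=\lambda_0(t)+\theta D+a\sum_jx_jq_t(y+\gamma\pi\eta x_jD,ax_j),$$
and it lies in $[1,7]$. Hence $P_{x,\gamma}\in\mathcal P_n$. By (A.4), $\partial_yq_t(y,\pm a)=1+O(a)$. The choice of $\theta$ cancels the leading part of $\mu_1-\mu_0$, and we obtain
$$|\mu_1-\mu_0|\le Kk\pi a^2\eta,\qquad|\mu_0-4|\le\pi av\Big|\sum_jx_j\Big|+Kk\pi a^2v.\tag{A.6}$$

**Step 2: indistinguishability.** Let $Q_\mu$ be the law in which $(\xi,D)$ is as above and $T$ has hazard $\mu$ given $(\xi,D)$. Under $Q_\mu$, the codes are independent Bernoulli$(y)$ given everything else. The law in part (a) of the theorem is $Q_4$.

Let $\bar P_\gamma$ be the average of $P_{x,\gamma}^n$ over all permutations of the entries of $x$. The hazard $\mu_\gamma$ does not depend on the permutation. By Lemma A4,
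$$\mathrm{TV}(\bar P_\gamma,Q^n_{\mu_\gamma})\to0 .$$
For hazards $\mu,\mu'\ge1$, the Kullback–Leibler divergence between $Q_\mu$ and $Q_{\mu'}$ is $E\int Y\{\mu\log(\mu/\mu')-\mu+\mu'\}dt\le\sup|\mu-\mu'|^2$. Pinsker's inequality then gives
$$\mathrm{TV}(Q_\mu^n,Q_{\mu'}^n)\le\sqrt n\,\sup|\mu-\mu'| .$$

Suppose two mixtures of laws from $\mathcal P_n$ have treatment effects $0$ and $\theta_1$, and are within $1/2-\alpha+o(1)$ in total variation. Under the first mixture, an honest interval contains both $0$ and $\theta_1$ with probability at least $1/2-\alpha-o(1)$. Its length is then at least $|\theta_1|$.

**Step 3: part (a).** For each $n$ it suffices to treat the largest of the three terms. Let $c_1\le1/2$ be a small constant depending on $\alpha$.

For the first term, compare $Q_4$ with $Q_\mu$, where $\mu=4+c_1D/\sqrt n$.

For the second term, let $x$ have $\lceil n^{2/3}\rceil$ entries of each sign, and take $a=1/\lceil n^{2/3}\rceil$. Then (A.5) holds for large $n$, and (A.6) gives $\sqrt n|\mu_1-4|\le K\sqrt n\,a\to0$. Compare $Q_4^n$ with $\bar P_1$, for which $|\theta|=2\pi\eta=2c_0\sqrt{\pi\log p/n}$.

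For the third term, let $x\ge0$, $a=\eta$ and
$$k=\big\lfloor c_1\min\{1,(v\sqrt n)^{-1}\}/(\pi\eta)\big\rfloor .$$
When the third term is the largest, it exceeds $n^{-1/2}$. The quantity inside the floor is then at least $c_1\sqrt n/(c_0\log p)$, which diverges. Also $k\le K\sqrt{n/(\pi\log p)}\le n^{3/4}$ for large $n$, so (A.5) holds. By (A.6),
$$\sqrt n|\mu_1-4|\le K\sqrt n\,k\pi\eta\,(v+\eta^2)\le Kc_1+o(1).$$
Compare $Q_4^n$ with $\bar P_1$, for which $|\theta|=k\pi\eta^2\asymp\rho\min\{1,(v\sqrt n)^{-1}\}$.

**Step 4: part (b).** Let $x\ge0$ have $k$ nonzero entries, and take $a=\eta$. The restriction on $k$ gives $k\pi\eta\le c_0$ and $k\le n^{3/4}$, so (A.5) holds. By (A.6), $\sqrt n|\mu_1-\mu_0|\le K\sqrt n\,\eta^2\to0$. Hence $\mathrm{TV}(\bar P_0,\bar P_1)\to0$. The two treatment effects differ by $k\pi\eta^2=c_0^2k\log p/n$. The length bound holds under $\bar P_0$, and therefore under at least one $P_{x,0}$.

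Each $P_{x,0}$ belongs to the randomized design and satisfies the bounds required in Lemma 2. Chernoff's bound gives
$$P(\beta^\top Z>3)\le\exp\{-3/\eta+\tfrac32(e-1)k\pi\}\le e^{-1/\eta}=o(1/n).$$
So Assumption 2(i) holds with $H=8$. $\square$

## B Auxiliary Results

### B1 Preliminary Results

Lemmas A1–A3 are stated under Assumptions 1 and 2.

**Lemma A1.** *With probability tending to one, all hazards in the sample are at most $H$, and $\pi_j/2\le\hat\sigma_j^2\le2\pi_j$ for all $j\ge1$. On the same event, the following hold outside a set of times of measure at most $n^{-3/2}$. Here $c_2>0$ is a constant and $\varepsilon=K\ell\log^3n/(n\pi_{\min})$.*

*(a) $\|\Delta^\top\{W-\bar W(t)\}\|_t^2\ge c_2|\Delta|_2^2-\varepsilon|\Delta|_1^2$ for all $\Delta\in\mathbb R^{p+1}$.*

*(b) $\langle1,1\rangle_t\ge c/2$, $|b_0(w^*)|\le Kr$, and $|b_j(w^*)|\le Kr\hat\sigma_j$ for all $j\ge1$.*

*(c) The numbers $\hat h_j=\langle h_t,Z_j-\bar Z_j(t)\rangle_t$ satisfy $|\hat h_j|\le KR\nu\hat\sigma_j$ for all $j\ge1$, and $\hat h_j\ge c_2\nu\hat\sigma_j$ for $j\notin F$.*

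We call the times at which (a)–(c) hold *good*. Assumption 2(v) implies $R^2s\varepsilon\to0$.

**Lemma A2.** *If $A$ is a sufficiently large constant, then with probability tending to one, for all $t\in(t_0,1]$,*
$$|S(t)|\le Ks,\qquad\sum_{j\notin S(t)}\hat\sigma_j\beta_j^+\le Ksr/\sqrt t,\qquad|\hat\zeta_0^{(0)}-\theta|\le Kr\sqrt{s/t_0}.$$

**Lemma A3.** *Let $t$ be good, let $S\supseteq F$ have $|S|\le Ks$, and let $\bar w=aw^*$ with $|a|\le1$. If $\kappa/R$ is a sufficiently large constant and $n$ is large, there is $w\in\mathcal W_t(S)$ with $\|w-\bar w\|_t\le K\Gamma r$.*

**Lemma A4.** *In the setting of Section A6, there is an absolute constant $c_0\in(0,1/2]$ such that $\chi^2(\bar P_\gamma,Q_{\mu_\gamma}^n)\to0$ under (A.5).*

### B2 Classical Concentration Inequalities

**(C1) Bernstein's inequality** (Shorack and Wellner, 1986). Consider a sum of independent centered variables, or a martingale started at zero. If its jumps are bounded by $1$ and its predictable variation by $\sigma^2$, then it exceeds $x$ in absolute value with probability at most $2\exp[-x^2/\{2(\sigma^2+x/3)\}]$.

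**(C2) Consequence of Lenglart's inequality.** Let the $f_i$ be bounded and predictable. If $\sum_i\int f_i^2Y_i\lambda(t;D_i,Z_i)\,dt=O_p(a_n)$, then $\sum_i\int f_i^2dN_i=O_p(a_n)$ and $\sum_i\int f_i\,dM_i=O_p(\sqrt{a_n})$. The same holds with $o_p$ throughout.

**(C3) Smooth losses** (Srebro, Sridharan and Tewari, 2010, Theorem 1). Let $\phi:\mathbb R\to[0,1]$ satisfy $|\phi''|\le2$. Let $\mathcal G$ be a class of functions with worst-case Rademacher complexity $\mathfrak R_n$. With probability at least $1-n^{-2}$, all $g\in\mathcal G$ satisfy
$$E\phi(g)\le2n^{-1}\sum_i\phi(g_i)+K\big(\mathfrak R_n^2\log^3n+n^{-1}\log n\big).$$
This form follows from theirs by bounding the square-root term with $2\sqrt{xy}\le x+y$.

### B3 Proofs of the Auxiliary Results

**Proof of Lemma A1.** Fix $t$. Each of the variables $Z_j$, $Y(t)w^*Z_j$ and $Y(t)h_tZ_j$ is bounded by one and has second moment at most $\pi_j$. Also $r=o(\sqrt{\pi_{\min}})$. By (C1) and a union bound, with probability $1-O(n^{-2})$ all their sample means are within $Kr\sqrt{\pi_j}$ of their expectations. In the same way, the sample means of $Y(t)$, $Y(t)w^*$ and $Y(t)h_t$ are within $Kr$ of their expectations.

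This gives the bounds on $\hat\sigma_j$, and it gives (b). Since $\bar Z_j(t)\le2\hat\sigma_j^2/c$, it also gives
$$\hat h_j=P\{Y(t)=1\}\,E_t(h_tZ_j)+O(r\sqrt{\pi_j}).$$
As $r/\nu\to0$, this proves (c).

For (a), apply (C3) with $\phi=\sin^2$ to the functions $g=Y(t)(a+\Delta^\top W)$ with $|a|+\sum_j|\Delta_j|\le1$. These are bounded by one, and $\mathfrak R_n^2\le2\log(2p+4)/n$. On $[-1,1]$ we have $x^2/2\le\sin^2x\le x^2$. By homogeneity, for all $a$ and $\Delta$,
$$E\{Y(t)(a+\Delta^\top W)^2\}\le4\|a+\Delta^\top W\|_t^2+\frac{K\ell\log^3n}{n}\Big(|a|+\sum_j|\Delta_j|\Big)^2 .$$
Take $a=-\Delta^\top\bar W(t)$, so that $|a|\le\sum_j|\Delta_j|\le\sqrt{2/\pi_{\min}}\,|\Delta|_1$. By Assumption 2(ii), the left side is at least $c^2|\Delta|_2^2/2$. This proves (a).

So each fixed $t$ is good with probability $1-O(n^{-2})$, uniformly in $t$. By Fubini's theorem and Markov's inequality, the other times have measure at most $n^{-3/2}$ with probability $1-O(n^{-1/2})$. The bound on the hazards is Assumption 2(i). $\square$

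**Proof of Lemma A2.** Fix $t=t_k$. Write $r_t=r/\sqrt t$, $\zeta=(\theta,\beta^\top)^\top$ and $\Delta=\hat\zeta^{(k)}-\zeta$. The unpenalized part of (4) changes by $Q_t(\Delta)/2-\Delta^\top\Xi$ between $\zeta$ and $\hat\zeta^{(k)}$, where
$$\Xi_j=(nt)^{-1}\sum_i\int_0^t\{W_{ij}-\bar W_j(u)\}\,dM_i(u).$$

Condition on baseline data for which the hazards are at most $H$ and $\hat\sigma_j^2\ge\pi_j/2$ for all $j\ge1$. The martingale $nt\,\Xi_j$ has jumps at most one and predictable variation at most $Hnt\hat\sigma_j^2$. Moreover $nt\hat\sigma_j^2\ge\ell$ for large $n$, by Assumption 2(v). By (C1), if $A$ is large then $|\Xi_j|\le Ar_t\hat\sigma_j/2$ for all $j$ and $k$, with probability tending to one.

Let $S_0=\{0\}\cup F\cup\{j\ge1:\sqrt{\pi_j}|\beta_j|>r\}$. Then $|S_0|\le s$ and $|\zeta_{S_0^c}|_1\le\sqrt2\,sr$. Comparing (4) at $\hat\zeta^{(k)}$ and at $\zeta$ gives
$$Q_t(\Delta)+Ar_t|\Delta|_1\le4Ar_t\big(|\Delta_{S_0}|_1+|\zeta_{S_0^c}|_1\big).\tag{A.7}$$
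At least half of $[0,t]$ is good, so Lemma A1(a) gives
$$Q_t(\Delta)\ge(c_2/2)|\Delta|_2^2-\varepsilon|\Delta|_1^2 .\tag{A.8}$$

If $|\Delta_{S_0}|_1\le|\zeta_{S_0^c}|_1$, then (A.7) gives $|\Delta|_1\le Ksr$. Otherwise (A.7) gives $|\Delta|_1\le8\sqrt s\,|\Delta|_2$ and $Q_t(\Delta)\le8Ar_t\sqrt s\,|\Delta|_2$. Since $s\varepsilon\to0$, (A.8) then yields $|\Delta|_2\le K\sqrt s\,r_t$.

In both cases $|\Delta|_1\le Ksr_t$. Substituting this into (A.7) and (A.8) shows that $|\Delta|_2\le K\sqrt s\,r_t$ in both cases as well. At $k=0$ this gives the bound on $\hat\zeta_0^{(0)}$.

The number of selected indices outside $S_0$ is at most $(|\Delta|_1+|\zeta_{S_0^c}|_1)/r_t\le Ks$. An unselected $j\ge1$ in $S_0$ has $\hat\sigma_j\beta_j^+\le r_t+\hat\sigma_j|\Delta_j|$. So the sum of $\hat\sigma_j\beta_j^+$ over all unselected $j$ is at most $sr_t+|\Delta|_1+|\zeta_{S_0^c}|_1\le Ksr_t$. Times in $(t_k,t_{k+1}]$ are within a factor of two of $t_k$, which completes the proof. $\square$

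**Proof of Lemma A3.**

*Step 1: the common factor controls negative parts.* For $\Delta\in\mathbb R^p$ put
$$\varphi=\|\Delta^\top\{Z-\bar Z(t)\}\|_t,\qquad \Pi=\sum_{j\notin S}\hat\sigma_j\Delta_j^+ .$$
By the Cauchy–Schwarz inequality, $|\sum_j\hat h_j\Delta_j|\le\varphi$. With Lemma A1(c), this gives
$$c_2\nu\sum_{j\notin S}\hat\sigma_j\Delta_j^-\le\sum_{j\notin S}\hat h_j\Delta_j^-\le\varphi+KR\nu\big(\Pi+|\Delta_S|_1\big).$$
Hence $|\Delta|_1\le K\varphi/\nu+KR(\Pi+|\Delta_S|_1)$. By Lemma A1(a),
$$|\Delta_S|_1\le K\sqrt s\,|\Delta|_2\le K\sqrt s\,(\varphi+\sqrt\varepsilon\,|\Delta|_1).$$
Because $R^2s\varepsilon\to0$, the term in $|\Delta|_1$ can be absorbed on the left. So there is a constant $K_1$ with
$$|\Delta|_1\le K_1(\Gamma\varphi+R\,\Pi)\quad\text{for all }\Delta .\tag{A.9}$$

*Step 2: the intercept.* Add a constant to $\bar w$ to obtain $w'$ with $b_0(w')=\kappa r\hat\sigma_{\max}$. Since $\kappa\hat\sigma_{\max}\to0$, Lemma A1(b) shows that this constant is at most $Kr$ in absolute value. Therefore $|b_j(w')|\le K_2r\hat\sigma_j$ for all $j\ge1$, where $K_2$ does not depend on $\kappa$.

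*Step 3: separation.* Suppose $\kappa\ge K_1K_2R$, and put $\varrho=K_1K_2\Gamma r$. Write $b=(b_1,\dots,b_p)$. Consider the compact convex sets
$$\mathcal K_1=\{b(w'+g):\ \langle g,1\rangle_t=0,\ \|g\|_t\le\varrho\},$$
$$\mathcal K_2=\{x:\ x_j=0\text{ for }j\in S,\ \ 0\le x_j\le\kappa r\hat\sigma_j\text{ for }j\notin S\}.$$
For every $\Delta$, inequality (A.9) gives
$$\min_{x\in\mathcal K_1}\Delta^\top x=\Delta^\top b(w')-\varrho\varphi\le K_2r|\Delta|_1-\varrho\varphi\le\kappa r\,\Pi=\max_{x\in\mathcal K_2}\Delta^\top x .$$
So no hyperplane strictly separates the two sets, and they intersect.

Take $g$ with $b(w'+g)\in\mathcal K_2$, and put $w=w'+g$. Then $b_0(w)=\kappa r\hat\sigma_{\max}$, which is at least $b_j(w)$ for all $j$ because $S\supseteq F$. Hence $w\in\mathcal W_t(S)$, and $\|w-\bar w\|_t\le Kr+\varrho\le K\Gamma r$. $\square$

**Proof of Lemma A4.** Write $Q=Q_{\mu_\gamma}$. The vector $O=(\xi,D,X,\delta)$ has the same law under $Q$ and $P_{x,\gamma}$. Given $O$ with $X=t$, put $q_j=q_t(y+\gamma\pi\eta x_jD,ax_j)$. By (A.4) and (A.5), $|q_j-y|\le K\pi\eta$.

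The hazard given $Z$ equals $\mu_\gamma(t)+a\sum_jx_j(Z_j-q_j)$. So by Bayes' rule, for any index set $\mathcal J$, the likelihood ratio of $Z_{\mathcal J}$ given $O$, under $P_{x,\gamma}$ against $Q$, is
$$\mathcal L_{x,\mathcal J}=\Big\{1+\frac{\delta a}{\mu_\gamma(t)}\sum_{j\in\mathcal J}x_j(Z_j-q_j)\Big\}\prod_{j\in\mathcal J}l_j .$$
Here $l_j$ is the likelihood ratio of Bernoulli$(q_j)$ against Bernoulli$(y)$.

We have $E_Q(l_j^2\mid O)=1+(q_j-y)^2/\{y(1-y)\}\le1+K\pi\eta^2$. Reweight $Q$ by $\prod_jl_j^2$. The codes remain independent, and their probabilities become $q_j\{1+O(\eta)\}$. Since $a\le\eta$ and $\mu_\gamma\ge1$,
$$E_Q(\mathcal L_{x,\mathcal J}^2\mid O)\le(1+K\pi\eta^2)^{|\mathcal J|}\big\{(1+K|\mathcal J|\pi\eta^2)^2+K|\mathcal J|\pi\eta^2\big\}\le e^{K|\mathcal J|\pi\eta^2}.$$

Let $x$ and $x'$ be independent random permutations, and let $\mathcal J$ be the intersection of their supports. The full likelihood ratio $\mathcal L_x$ depends on $Z$ only through the support of $x$. Under $Q$ the codes are independent given $O$. Therefore
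$$E_Q(\mathcal L_x\mathcal L_{x'})=E_Q(\mathcal L_{x,\mathcal J}\mathcal L_{x',\mathcal J})\le e^{K|\mathcal J|\pi\eta^2},$$
by the Cauchy–Schwarz inequality.

Recall that $n\pi\eta^2=c_0^2\log p$, and choose $c_0$ so that $Kc_0^2\le1/8$. The variable $|\mathcal J|$ is hypergeometric. By Theorem 4 of Hoeffding (1963), its exponential moments are at most those of a Binomial$(k,k/p)$ variable. Hence
$$1+\chi^2(\bar P_\gamma,Q^n)\le E\,p^{|\mathcal J|/8}\le\exp(k^2p^{-7/8})\le\exp(p^{-1/8})\to1,$$
because $k\le n^{3/4}\le p^{3/8}$. $\square$
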